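# Dominance, Forward Induction, and Surprise in Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Fudenberg, and He (2022) show that learning by patient, long-lived agents can sustain equilibria that violate forward induction. Their proof rests on the theorem that such learning leads to Nash equilibrium. We give a short, self-contained proof built on one inequality: an agent accepts a loss only if she gives enough probability to being surprised. As in the original, the equilibrium is pure and strict on its path, and the priors and tie-breaking support its off-path play. We also assume that the first mover's prior about the on-path response has uniformly full support conditional on off-path play. This condition is automatic when the equilibrium action ends the game, and it can always be met by making the prior independent. The original statement omits it, and we show that the statement is false without it. The same tools prove their three-player result, after a similar correction to one prior, and their iterated deletion result for observed strategies as stated.

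**Keywords:** learning in games, patient stability, forward induction, experimentation

## 1 Introduction

Models of learning in games test an equilibrium refinement by asking whether agents who start out ignorant of each other's behavior end up respecting it. Clark, Fudenberg, and He (2022), henceforth CFH, find that forward induction fails this test. Their main result, Proposition 2, concerns games where P1 moves and P2 responds. It says that a pure equilibrium with strict incentives on its path is patiently stable under "supportive" priors, even if only dominated actions of P1 justify P2's off-path responses. This paper gives a short proof of that result and corrects its hypothesis on priors. All references to CFH are to the arXiv version of January 2022.

The hard step is to show that P1 agents settle on the equilibrium action. CFH truncate the aggregate response mapping and use an auxiliary game to invoke the theorem that patiently stable profiles are Nash equilibria (Fudenberg and Levine (1993), Fudenberg and He (2018)). Fudenberg and He (2026a) prove a stronger form of that theorem for priors comparable to a product of Dirichlet distributions, by dividing life into epochs and comparing likelihoods within each. Fudenberg and He (2026b) use Gittins indices to treat signaling games with independent priors. These results go well beyond what is needed here, and we use none of them. Because P2's equilibrium strategy is pure, each P1 action has one expected response. The Bellman equation then bounds the loss an agent will accept in terms of the probability of any other response.

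We do not prove Proposition 2 of CFH for every supportive non-doctrinaire prior, as printed, because that statement is false. Fudenberg and He (2026a) show in a three-player game that correlated priors can defeat the Nash theorem. Section 3.2 gives a two-player example that meets all the hypotheses of CFH's proposition and violates its conclusion. We therefore limit the correlation in P1's prior at the on-path information set. This is no restriction when the equilibrium action ends the game, and it allows the priors of the two 2026 papers just described. Moreover, any supportive prior can be replaced by a supportive prior that satisfies it, so every equilibrium covered by CFH's proposition is patiently stable under some non-doctrinaire priors.

We also give short proofs of CFH's Propositions 3 and 5. The first concerns a doubly dominated action. Its bound on P2's prior must hold conditional on P1's play, as a second counterexample shows. The other concerns iterated deletion when strategies are observed, and needs no change.

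Several ingredients come from earlier work. From CFH we take the use of Brouwer's theorem on a set that fixes off-path play, the order of the three steps in the three-player game, and the induction in the deletion result. Lemma 1 is an entropy bound of the kind in Gossner and Tomala (2008) and Gossner (2011). Lemma 3 is an easy case of the likelihood calculation of Diaconis and Freedman (1990). Comparing the optimal policy with a finite test, while keeping posterior mass near the truth, goes back to Fudenberg and Levine (1993). The saving comes from combining these with Lemma 2, which replaces the analysis of how option values decay over a lifetime.

## 2 Informal Overview of the Argument

Supportive priors make the prescribed off-path play reproduce itself, so only on-path play is in question. Long-lived agents forecast their next observation correctly on average, whatever policy they use. Hence if most P1s play the equilibrium action, almost all P2s respond to it correctly.

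Now consider a P1 agent who plays another action. If the expected response pays noticeably less than his continuation value, he must give noticeable probability to a different response. But different responses are rare and forecasts are accurate, so few agents are in this position.

If the equilibrium action ends the game, the proof is finished, since the continuation value is at least the equilibrium payoff. Otherwise we must check that the agent has not written off the equilibrium action. This is the only step that uses patience or the restriction on correlation.

## 3 Examples

### 3.1 Dominated and Doubly Dominated Actions

In CFH's first game, P1 chooses **Out**, **In1**, or **In2**. After entry, P2 responds without knowing which entry action was used.

| | **L** | **R** |
|---|---|---|
| **Out** | 0, 0 | 0, 0 |
| **In1** | −1, −1 | −1, 1 |
| **In2** | 2, 1 | −5, −1 |

Since **In1** is strictly dominated, the argument of Kohlberg and Mertens (1986) rejects (**Out**, **R**).

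**Claim 1.** *(**Out**, **R**) is patiently stable when P1's prior is uniform and P2's prior is Dirichlet$(1,2,1)$ on (**Out**, **In1**, **In2**).*

A P1 agent who has seen only **R** expects at most $-3/2$ from **In2**, so he prefers **In1** as an experiment. A P2 agent who has never seen **In2** thinks **In1** is more likely, so she plays **R**. The priors are thus supportive, and Proposition 1 below gives the claim.

We describe CFH's second game by the properties used in their text and proofs, and call it the *three-player game*. P1 either ends the game with **Out** or plays **In**. After **In**, P2 chooses **Out**, **In1**, or **In2**, and P3 chooses **L** or **R** without seeing P2's move.

- P1 strictly prefers **Out** to the outcome (**In**, **Out**, **R**).
- P2 gets 0 unless both she and P1 enter. **In1** pays her 1 against **L** and $-1$ against **R**, and **In2** always pays strictly less than **In1**.
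- P3 prefers **L** after **In1**, prefers **R** after **In2**, and is indifferent after **Out**.

P1 and P3 observe the terminal node. P2 observes P1's move, but sees P3's move only when she enters. Proposition 2 gives priors under which (**Out**, **Out**, **R**) is patiently stable.

### 3.2 Correlated Priors

Suppose P1 chooses **A**, **B**, or **Wait**. The first two actions lead to one P2 information set, where P1's payoffs are as follows.

| | **G** | **L** | **R** |
|---|---|---|---|
| **A** | 1 | 0 | −1 |
| **B** | 0 | −1 | 0 |

**Wait** pays P1 zero and leads to another information set, where P2 chooses **o**, **l**, or **r**. P2 gets 1 from **G** and from **o**, and 0 otherwise. The equilibrium (**A**; **G**, **o**) has the form CFH require, and every pair of non-doctrinaire priors is supportive of it.

**Claim 2.** *There is a non-doctrinaire P1 prior under which all P1 agents play **Wait** in every steady state with $\delta\gamma\ge 1/2$. So (**A**; **G**, **o**) is not patiently stable under this prior.*

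The agent hopes that waiting will reveal whether **A** or **B** is the cheaper experiment. Each uneventful period weakens this hope, but it lowers the value of experimenting just as fast.

Correlation also matters in the three-player game. A P2 agent may be pessimistic about P3 at birth, yet become optimistic on learning that P1 rarely enters.

**Claim 3.** *In the three-player game there are non-doctrinaire priors under which P2 initially gives **L** probability $3/8$, P3 plays **L** only after having seen **In1**, and (**Out**, **Out**, **R**) is not patiently stable.*

Claims 2 and 3, proved in Appendices A.4 and A.5, contradict the printed forms of CFH's Propositions 2 and 3.

## 4 The Learning Model

We use CFH's model. Each role in a finite game of perfect recall is filled by a unit mass of agents, who are randomly matched every period. An agent chooses a pure strategy and receives an observation that determines her payoff. The observation is the terminal node, except for P2 in the three-player game. Agents survive with probability $\gamma<1$ and are otherwise replaced by newborns. They discount by $\delta<1$, so their effective discount factor is $\beta=\delta\gamma$.

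An agent in role $i$ believes that her opponents play a fixed unknown $\theta\in\Theta=\prod_h\Delta(A_h)$, where $h$ ranges over their information sets. Her prior $g_i$ is *non-doctrinaire*: it has a density that is positive on the interior of $\Theta$. Agents in a role share an optimal policy. We write $V(y)$ for the optimal subjective expected discounted payoff at history $y$, multiplied by $1-\beta$.

Suppose aggregate play is $\pi$, and let $P_\pi(y)$ be the probability that an agent's first $t$ matches produce history $y$. By induction on $t$, the only stationary distribution of histories gives $y$ weight
$$(1-\gamma)\gamma^tP_\pi(y).$$
Population shares and averages refer to these weights. In all our games each player moves at most once on a path. The *aggregate response* $\mathscr R(\pi)$ lists the share of agents who plan each action at each information set, and the steady-state profiles are its fixed points. It is a uniformly convergent series of polynomials in $\pi$, so it is continuous.

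**Definition 1.** Given the priors, a profile is *$\delta$-stable* if it is a limit of steady-state profiles as $\gamma\to1$ with $\delta$ fixed. It is *patiently stable* if it is a limit of $\delta$-stable profiles as $\delta\to1$.

## 5 Patient Stability and Dominated Actions

### 5.1 Two-Player Games

P1 chooses an action that leads to an information set $h$ of P2, who then responds. Let $\rho(h)$ be the set of actions that lead to $h$. An action that ends the game is given its own information set with a single response. Consider a pure profile $\pi^*$ in which P1 plays $a^*\in\rho(h^*)$ and P2 plays $b_h$ at each $h$. CFH impose three conditions.

1. $a^*$ is the unique best response to $\pi_2^*$.
2. Each $b_h$ is a best response to some $a_h\in\rho(h)$, and $a_h$ is best in $\rho(h)$ against $b_h$.
3. $b_{h^*}$ is the unique best response to $a^*$.

**Definition 2** (CFH). The priors are *supportive* of $\pi^*$ if the following hold for each $h\ne h^*$. After any history that records no response at $h$ other than $b_h$, the action $a_h$ maximizes P1's expected current payoff in $\rho(h)$. After any history that records no action in $\rho(h)\setminus\{a_h\}$, the response $b_h$ maximizes P2's expected payoff conditional on $h$.

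Ties in these comparisons are broken in favor of $a_h$ and $b_h$, as is implicit in CFH's proof. All other ties may be broken arbitrarily.

**Definition 3.** The prior $g_1$ is *uniformly non-doctrinaire at $h^*$* if for each nonempty relatively open $O\subseteq\Delta(A_{h^*})$ there is $\lambda>0$ such that
$$g_1\big(\theta_{h^*}\in O\mid(\theta_h)_{h\ne h^*}\big)\ge\lambda\quad\text{almost surely.}$$

Every non-doctrinaire prior has this property if $a^*$ ends the game, or if P2 has a real choice at only one information set. In any game, it holds for non-doctrinaire priors that are independent across information sets, and for priors whose densities are within constant factors of such a prior's.

**Proposition 1.** *Let $\pi^*$ satisfy conditions 1–3, and let $(g_1,g_2)$ be non-doctrinaire and supportive, with ties broken as above.*

*(a) If $g_1$ is uniformly non-doctrinaire at $h^*$, then $\pi^*$ is $\delta$-stable for every $\delta$ close enough to 1, and hence patiently stable.*

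*(b) With no further condition on $g_1$, the same conclusion holds when $g_1$ is replaced by the product of its marginals across information sets.*

The proof is in Appendix A.1.

### 5.2 The Three-Player Game

**Proposition 2.** *In the three-player game, let the priors be non-doctrinaire. Suppose that for some $\zeta\in(0,1)$,*
$$\mathbb E_{g_2}[\theta_3(\mathbf L)\mid\theta_1]\le(1-\zeta)/2\quad\text{almost surely,}\tag{1}$$
*and that P3 agents play **L** only after having seen **In1**. Then for every $\delta<1$ there are steady-state profiles within $O(1-\gamma)$ of (**Out**, **Out**, **R**) as $\gamma\to1$. In particular, this profile is patiently stable.*

When P2's beliefs about her two opponents are independent, (1) is CFH's hypothesis that **L** has prior probability below $1/2$. Appendix A.5 includes a suitable P3 prior. CFH estimate P2's play by summing over the number of entrants she has met. The proof in Appendix A.2 only needs to bound the chance that she enters a first time.

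## 6 Iterated Deletion when Agents Observe Strategies

Suppose agents play a normal form with strategy sets $S_i$ and see their opponents' strategies after each match.

**Definition 4** (CFH). Nested sets $S_i\supseteq S_i^{(0)}\supseteq S_i^{(1)}\supseteq\cdots$ form a *valid elimination sequence* if two conditions hold. First, every strategy outside $S_i^{(0)}$ is weakly dominated. Second, for $m\ge1$ and $s_i\in S_i^{(m-1)}\setminus S_i^{(m)}$, there is $\varepsilon>0$ such that $s_i$ is not a best response to any $\sigma\in\Delta(S_{-i})$ with
$$\sigma\big(S_j^{(m-1)}\mid s_{-ij}\big)\ge1-\varepsilon\quad\text{for all }j\ne i\text{ and all }s_{-ij}.\tag{2}$$

**Proposition 3.** *Suppose strategies are observed and priors are non-doctrinaire. For every valid elimination sequence and every $\delta<1$, each $\delta$-stable profile is supported on $\prod_i\bigcap_mS_i^{(m)}$, and this set is nonempty.*

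CFH derive this from the concentration theorem of Fudenberg, Lanzani, and Strack (2023). Appendix A.3 uses only the accuracy of average forecasts, since each conditional probability in (2) is an ordinary forecast under a reweighted prior.

## 7 Conclusion

When opponents play almost pure strategies, an agent who keeps paying for experiments must keep expecting surprises that do not come. This is enough to establish the failure of forward induction without a general theorem on convergence to Nash equilibrium. The argument relies on purity and on taking lifetimes to infinity first. Claims 2 and 3 show that our restrictions on correlation cannot be dropped, but we have not shown that they are the weakest possible.

# Appendix

## A Omitted Proofs

### A.1 Proof of Proposition 1

The proof uses three facts about a single agent. Her *forecast error* is the total variation distance between the subjective and true distributions of her next observation.

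**Lemma 1.** *For each non-doctrinaire prior there is a function $e(\gamma)$, tending to 0 as $\gamma\to1$, that bounds the population average forecast error for every policy and every opponent profile $\pi\in\Theta$.*

*Proof.* Fix $\varepsilon\in(0,1)$, and let $H$ be the number of opponent information sets. The sets $(1-\varepsilon)\pi+\varepsilon\Theta$ all have the same positive volume. Since the prior density is positive, their prior probabilities have a common lower bound $\lambda>0$. On such a set, each observation is at least $(1-\varepsilon)^H$ times as likely as under $\pi$. So a history $y$ of length $T$ has subjective probability $Q(y)\ge\lambda(1-\varepsilon)^{HT}P_\pi(y)$.

Let $d_t$ be the expected relative entropy of the true distribution of the age-$t$ observation with respect to the agent's forecast. By the chain rule,
$$\sum_{t<T}d_t=\mathbb E_\pi\log\frac{P_\pi(y)}{Q(y)}\le\log\frac1\lambda+HT\log\frac1{1-\varepsilon}.$$
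Multiply by $(1-\gamma)^2\gamma^{T-1}$ and sum over $T\ge1$ to get
$$\sum_{t\ge0}(1-\gamma)\gamma^td_t\le(1-\gamma)\log\frac1\lambda+H\log\frac1{1-\varepsilon}.$$
Pinsker's inequality says that relative entropy is at least twice the squared total variation distance. So by Jensen's inequality the left side is at least twice the square of the average forecast error. Let $\gamma\to1$ and then $\varepsilon\to0$. ∎

**Lemma 2.** *Let payoffs lie in $[0,1]$. Suppose that an agent who acts optimally at $y$ gives probability $1-q>0$ to a particular observation, which pays $v$. Then*
$$V(y)\le v+\frac q{1-\beta}.$$

*Proof.* Let $y'$ be the history after that observation. By Bayes' rule, the posteriors satisfy $g(\cdot\mid y)\ge(1-q)\,g(\cdot\mid y')$ as measures. Payoffs are nonnegative, and the continuation policy used at $y'$ could also be used at $y$, so $V(y)\ge(1-q)V(y')$. Splitting on whether the observation occurs,
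$$V(y)\le(1-q)\big[(1-\beta)v+\beta V(y')\big]+q\le(1-\beta)v+\beta V(y)+q.\qquad∎$$

Next consider i.i.d. draws from an unknown distribution $\phi$ on a finite set $Z$. Fix $b\in Z$, and call any other outcome an *exception*. For $\varepsilon,\lambda\in(0,1/2)$, let
$$G(\varepsilon,\lambda)=\{\phi:\ \phi(b)>1-\varepsilon,\ \phi(z)>\lambda\text{ for all }z\}.$$
Choose $\eta\in(0,1)$ so small that $\kappa=(1-\varepsilon)^{1-\eta}\lambda^{-\eta}<1$. A sample of $n$ draws is *typical* if it has at most $\eta n$ exceptions.

**Lemma 3.** *(a) If the prior gives $G(\varepsilon,\lambda)$ probability at least $\lambda$, then after a typical sample of size $n$, the posterior odds of $\{\phi(b)\le1-2\varepsilon\}$ against its complement are at most $\kappa^n/\lambda$.*

*(b) If exceptions have true probability at most $p\le\eta/2$, then the first $n$ draws are atypical with probability at most $\min\{np,e^{-n\eta^2/2}\}$.*

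*Proof.* A sample with $k$ exceptions has likelihood at most $(1-\varepsilon)^{2(n-k)}$ when $\phi(b)\le1-2\varepsilon$, and at least $(1-\varepsilon)^{n-k}\lambda^k$ on $G(\varepsilon,\lambda)$. So the odds are at most $(1-\varepsilon)^{n-k}\lambda^{-k-1}$, which is at most $\kappa^n/\lambda$ when $k\le\eta n$. Part (b) follows from the union bound and Hoeffding's inequality, by which a sample frequency exceeds its mean by $u>0$ with probability at most $e^{-2nu^2}$. ∎

*Proof of Proposition 1.* Scale P1's payoffs to lie in $[0,1]$, and let $e(\gamma)$ satisfy Lemma 1 for both priors. By condition 1, there is $c\in(0,1]$ such that every $a\ne a^*$ loses at least $c$ against $\pi_2^*$. By condition 3, there is $\alpha\in(0,1/2)$ such that $b_{h^*}$ is uniquely optimal at $h^*$ whenever $a^*$ has probability at least $1-2\alpha$.

Put $p=e(\gamma)/\alpha$. Let $X_\gamma$ be the set of profiles such that
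$$\pi_1(a^*)\ge1-\alpha,\qquad\pi_2(b_{h^*}\mid h^*)\ge1-p,$$
and, for each $h\ne h^*$, P1 uses no action in $\rho(h)\setminus\{a_h\}$ and P2 plays $b_h$ for sure. This set is compact and convex and contains $\pi^*$. We examine $\mathscr R(\pi)$ for $\pi\in X_\gamma$.

*Step 1: off-path play.* All actions in $\rho(h)$ give P1 the same information, so he ranks them by current payoff. P2 sees P1's action whatever she does, so she also maximizes current payoff. Against $\pi$, all histories that occur are of the kind in Definition 2. Hence $\mathscr R(\pi)$ satisfies the restrictions for $h\ne h^*$.

*Step 2: P2 on the path.* A P2 agent who does not plan $b_{h^*}$ has forecast error above $\alpha$. By Lemma 1 and Markov's inequality, such agents have share at most $p$.

*Step 3: P1.* Put $\varepsilon=c/4$. By Definition 3, for some $\lambda\in(0,1/2)$ the prior gives $\{\theta_{h^*}\in G(\varepsilon,\lambda)\}$ probability at least $\lambda$ conditional on play elsewhere, where $b=b_{h^*}$. Let $d=c\lambda/12$, choose an integer $N\ge d^{-2}$, and fix any $\delta$ with $N(1-\delta)<d$. Take $\gamma$ close enough to 1 that $N(1-\beta)\le d$ and $p\le\eta/2$.

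Let $q(y)$ be the subjective probability that the action chosen at $y$ meets a response other than the one in $\pi_2^*$. Its true probability is at most $p$, so the population average of $q$ is at most $p+e(\gamma)$.

Suppose the agent chooses $a\ne a^*$ at $y$, and that his sample of responses at $h^*$ is typical. Write
$$v=u_1(a,\pi_2^*),\qquad D=\theta_{h^*}(b_{h^*})-1+c,$$
so that $u_1(a^*,\theta)\ge v+D$. Conditional on $(\theta_h)_{h\ne h^*}$, only the sample at $h^*$ is informative, and Lemma 3(a) gives $\{D>c/2\}$ posterior probability at least $\lambda/(1+\lambda)\ge\lambda/2$. Averaging over $(\theta_h)_{h\ne h^*}$ yields $\mathbb E[D^+\mid y]\ge c\lambda/4=3d$.

The agent could instead play $a^*$ for $N$ periods, form the estimate $\hat D$ of $D$ from the frequency of $b_{h^*}$ in those periods, and then play $a^*$ forever if $\hat D>0$ and $a$ forever otherwise. We have
$$D\,\mathbf 1\{\hat D>0\}\ge D^+-|\hat D-D|,\qquad\mathbb E\big[|\hat D-D|\mid y\big]\le N^{-1/2}\le d.$$
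Unexpected responses to $a$ cost at most $q(y)$ per period in expectation. So each period after the test yields at least $v-q(y)+2d$, and the test periods lower the normalized value by at most $N(1-\beta)\le d$. With Lemma 2,
$$v-q(y)+d\le V(y)\le v+\frac{q(y)}{1-\beta},\qquad\text{so}\qquad q(y)\ge\frac{d(1-\delta)}2.$$

Thus an agent who does not play $a^*$ has either an atypical sample or $q(y)\ge d(1-\delta)/2$. Draw the responses to his successive visits to $h^*$ in advance, so that his sample is always an initial segment of one i.i.d. sequence. Lemma 3(b) and Markov's inequality give
$$1-\mathscr R_1(\pi)(a^*)\le\sum_{n\ge1}\min\{np,e^{-n\eta^2/2}\}+\frac{2\,(p+e(\gamma))}{d(1-\delta)}.\tag{3}$$
The right side does not depend on $\pi\in X_\gamma$, and it tends to 0 as $\gamma\to1$ by dominated convergence.

*Step 4: the steady state.* Once the right side of (3) is below $\alpha$, $\mathscr R$ maps $X_\gamma$ into itself, and Brouwer's theorem gives a steady-state profile in $X_\gamma$. By (3) and $p\to0$, these profiles converge to $\pi^*$ as $\gamma\to1$. This proves (a).

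For (b), the product of the marginals is non-doctrinaire and satisfies Definition 3. Under it, the belief about $\theta_h$ at any history equals the belief under $g_1$ at the shorter history that keeps only the matches reaching $h$. So it is supportive too, and (a) applies. ∎

### A.2 Proof of Proposition 2

In the setting of Lemma 3, let $q_n$ be the subjective probability of an exception after $n$ draws.

**Lemma 4.** *Suppose the prior is concentrated on the interior of $\Delta(Z)$ and its support contains the point mass on $b$. For each $\alpha\in(0,1]$ there is $K<\infty$ such that $\sum_{n\ge0}\Pr(q_n\ge\alpha)\le K$ whenever the true probability of an exception is small enough.*

*Proof.* Take $\varepsilon=\alpha/4$. For small $\lambda$, the prior gives $G(\varepsilon,\lambda)$ probability at least $\lambda$. After a typical sample, $q_n\le2\varepsilon+\kappa^n/\lambda$, which is below $\alpha$ for all $n$ from some $n_0$ on. By Lemma 3(b), we can take $K=n_0+\sum_ne^{-n\eta^2/2}$. ∎

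*Proof of Proposition 2.* Fix $\delta$. Write $x_1=\pi_1(\mathbf{In})$, $x_2=1-\pi_2(\mathbf{Out})$, and $x_3=\pi_3(\mathbf L)$, and use primes for the same quantities under $\mathscr R(\pi)$. The following bounds hold for all sufficiently small $x_1,x_2,x_3$, with thresholds and constants that do not depend on $\gamma$.

*P1.* Scale his payoffs to $[0,1]$, and let $c>0$ be his loss from (**In**, **Out**, **R**) relative to **Out**. Each entry gives him one draw of the pair of opponent actions, and **Out** teaches him nothing. Take $b=(\mathbf{Out},\mathbf R)$. He can always secure the payoff of **Out**, so by Lemma 2 he enters an $(n+1)$st time only if $q_n\ge c(1-\delta)$. By Lemma 4, his expected number of entries is at most some $K_1$, even if he lives forever. Hence
$$x_1'\le K_1(1-\gamma).$$

*P2.* Call her *untried* if she has never entered after P1 did. An untried agent of age $t$ has seen only $t$ moves of P1. Her plan matters only if P1 enters now, so condition on that event, and let $q_t$ be the resulting posterior mean of $\theta_1(\mathbf{In})$. By (1), entering yields at most $-\zeta$ now. Each later period yields at most $q_t$ in expectation, while staying out forever yields 0. So she plans to enter only if $q_t\ge(1-\delta)\zeta$. (This comparison follows CFH and Fudenberg and Levine (2006).)

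Now $q_t$ is the forecast after $t$ draws under her prior on $\theta_1$ reweighted by $\theta_1(\mathbf{In})$. By Lemma 4 with $b=\mathbf{Out}$, the expected number of periods in which she is untried and plans to enter is at most some $K_2$. Each such plan is carried out with probability $x_1$, so she ever ceases to be untried with probability at most $K_2x_1$. Hence
$$x_2'\le K_2(1-\gamma)+K_2x_1.$$

*P3.* An agent of age $t$ has seen **In1** with probability at most $tx_1x_2$, and the mean age is below $1/(1-\gamma)$. Hence
$$x_3'\le x_1x_2/(1-\gamma).$$

For $\gamma$ near 1, these bounds show that $\mathscr R$ maps the compact convex set
$$x_1\le K_1(1-\gamma),\qquad x_2\le K_2(1+K_1)(1-\gamma),\qquad x_3\le K_1K_2(1+K_1)(1-\gamma)$$
into itself. Brouwer's theorem gives the required steady states. ∎

### A.3 Proof of Proposition 3

What an agent learns does not depend on her strategy, so she best responds to her forecast $\sigma\in\Delta(S_{-i})$. The forecast has full support, so she never uses a weakly dominated strategy. Thus every $\delta$-stable profile $\pi$ has $\pi_i(S_i^{(0)})=1$.

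Suppose $\pi_j(S_j^{(m-1)})=1$ for all $j$, and take steady states converging to $\pi$ as $\gamma\to1$. By Bayes' rule, $\sigma(\cdot\mid s_{-ij})$ is the forecast of $j$'s strategy that the agent would make at the same history if her prior density were proportional to
$$g_i(\theta)\prod_{l\ne i,j}\theta_l(s_l).$$
There are finitely many such priors, and each is non-doctrinaire. Applying Lemma 1 to each shows that, for any $\varepsilon>0$, the share of agents whose forecasts satisfy (2) tends to 1. For small $\varepsilon$, none of these agents plays in $S_i^{(m-1)}\setminus S_i^{(m)}$. So $\pi_i(S_i^{(m)})=1$, which completes the induction.

Brouwer's theorem and compactness imply that a $\delta$-stable profile exists, so the limit set is nonempty. ∎

### A.4 Proof of Claim 2

Let P1's prior about the response to **Wait** be uniform. Put $x=\theta(\mathbf l)+\theta(\mathbf r)$ and $w=\theta(\mathbf r)/x$. Conditional on these, let
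$$(\theta(\mathbf G),\theta(\mathbf L),\theta(\mathbf R))\sim\text{Dirichlet}(x/20,\ 1-w,\ w).$$
The joint density is continuous and positive on the interior.

P2 agents always plan **G** and **o**. So it suffices to show that a P1 agent who has only waited and seen **o** will wait again. The likelihood of his history depends only on $x$, so $w$ remains uniform and independent of $x$. Take expectations under his posterior, and put $m=\mathbb E[x/(1+x/20)]>0$. No action pays more than $\theta(\mathbf G)$ under $\theta$, so
$$V\le\mathbb E[\theta(\mathbf G)]=m/20.$$

Suppose his optimal policy starts with **A**. He could wait once and then follow that policy one period late, using the extra observation only to replace the initial **A** by **B** if he saw **r**. This is feasible because **A** and **B** give the same information. Since $\mathbb E[w(2w-1)]=1/6$, the replacement gains
$$\Gamma=\mathbb E\big[\theta(\mathbf r)\big(\theta(\mathbf R)-\theta(\mathbf L)-\theta(\mathbf G)\big)\big]\ge\frac m6-\frac m{20}=\frac{7m}{60}.$$
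If his policy starts with **B**, replacing it by **A** after **l** gains
$$\Gamma=\mathbb E\big[\theta(\mathbf l)\big(\theta(\mathbf G)+\theta(\mathbf L)-\theta(\mathbf R)\big)\big]\ge\frac m6.$$
In either case optimality requires $V\ge\beta[V+(1-\beta)\Gamma]$, that is, $V\ge\beta\Gamma$. For $\beta\ge1/2$ this gives $V\ge7m/120>m/20$, a contradiction. ∎

### A.5 Proof of Claim 3

Let $g_1$ be any non-doctrinaire prior. Under $g_2$, let $\theta_1(\mathbf{In})$ be uniform. Conditional on it, let $\theta_3(\mathbf L)$ be Beta$(m,1-m)$ with $m=\tfrac34(1-\theta_1(\mathbf{In}))$. Then **L** has prior probability $3/8$.

Let $A>0$ be P3's gain from **L** after **In1**, and $B>0$ his gain from **R** after **In2**. Let $g_3$ be the product of a uniform prior on P1's play and a Dirichlet$(1,1,3A/(2B))$ prior on P2's (**Out**, **In1**, **In2**). P3's information does not depend on his action, so he maximizes current payoff. After seeing **In1** $n_1$ times and **In2** $n_2$ times, his gain from **L** has the sign of $A(n_1-\tfrac12)-Bn_2$. So he plays **L** only after having seen **In1**. No P2 agent uses **In2**, which gives the same information as **In1** and pays less. In a steady state, therefore, every P3 agent who has seen **In1** plays **L**.

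Suppose there were steady states arbitrarily close to (**Out**, **Out**, **R**) with $\gamma$ arbitrarily close to 1. In the notation of Appendix A.2, an untried P2 agent gives **L** conditional probability $\tfrac34(1-q_t)$. If $q_t<1/3$, then **In1** pays more than **Out** and is more informative, so she plans to enter. By Lemma 4, the share who are untried and plan **Out** is at most $K(1-\gamma)$, with $K$ independent of $\delta$. Since almost all P2 agents plan **Out**, the share $S$ who have entered before is eventually at least $1/2$.

Let $f=\pi_1(\mathbf{In})\pi_2(\mathbf{In1})$. Stationarity gives $S\le\gamma(S+f)$, so $\gamma f\ge(1-\gamma)/2$. The share of P3 agents who have seen **In1** is then
$$1-\sum_{t\ge0}(1-\gamma)\gamma^t(1-f)^t=\frac{\gamma f}{1-\gamma+\gamma f}\ge\frac13.$$
Hence $\pi_3(\mathbf L)\ge1/3$, a contradiction. ∎
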